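\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.57cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Weighting on latent loadings: $\log_2\log N$ pre-treatment periods are necessary and sufficient under symmetric errors, whatever the number of factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighting by a logistic propensity score in latent factor loadings recovers the average treatment effect on the treated (ATT) without a model for the post-treatment outcome. Its price is a long history: with $N$ units, plugging in estimated loadings requires many more than $\sqrt N$ pre-treatment periods. We determine how many periods are really needed when the idiosyncratic errors have independent symmetric signs. Their magnitudes are sub-Gaussian and otherwise unrestricted, so they may be dependent over time, across units, and with the loadings and outcomes. For continuously distributed factors, we prove that $T$ periods identify all moments of the loadings up to order $2^{T-o(T)}$. This holds for any fixed number $r$ of factors, although a dimension count suggests $2^{T/r}$. We then construct a doubly robust estimator, with unknown factors and closed-form standard errors, that is asymptotically equivalent to an oracle observing the loadings once $T\ge(1+\varepsilon)\log_2\log N$. If $T\le(1-\varepsilon)\log_2\log N$, no estimator converges uniformly at any polynomial rate.
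\end{abstract}

\section{Introduction}

When a policy is announced, the firms exposed to it usually differ from the others in their sensitivity to common shocks. In their study of the Paris Agreement, \citet{FMM} deal with this by estimating each firm's factor loadings from about seventy quarters of returns, fitting a logistic propensity score to the estimates, and reweighting the control firms. The approach is attractive because the factor model is needed only before the treatment. The outcome of interest may depend on the loadings in any way. Most panels, however, have many more units and far fewer periods than theirs. In this paper we ask how long the pre-treatment history must be for inference to be as accurate as if the loadings were observed.

The literature gives two kinds of answer. A fixed number of periods suffices under additional structure. One may assume that the post-treatment outcome is itself linear in the loadings \citep{IKM,CK}. One may assume that the errors have a known law or are independent of the latent variable \citep{HW,MLS,AB}. Other work uses conditional independence together with completeness \citep{HS,Ish}, or variation of the regressors across units \citep{BP}. These conditions are restrictive for a nonlinear outcome when the factors are common to all units and each unit has its own volatility path, related both to its loadings and to its outcome. The second kind of answer lets the number of periods $T$ grow. \citet{Feng} and \citet{DHZ} obtain root-$N$ inference in nonlinear factor models when $T$ grows like a power of $N$. In panel models with a parametric likelihood, the incidental parameter bias can be removed to first order \citep{HN} or to any fixed order \citep{BJW}. Recently, \citet{BDPW} made it exponentially small in $T$, which corresponds to $T$ of order $\log N$.

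We show that, for weighting on loadings, the bias can be made doubly exponentially small without a likelihood. Apart from a tail condition, we assume only that the signs of the errors are fair coin flips. We prove three results.

First, each additional period nearly doubles the order up to which the moments of the loadings are identified, for any fixed number of factors (Theorem~\ref{thm:id}). With one factor this is elementary. With several factors it goes far beyond what polynomial interpolation delivers, and it is the main step of the paper. Second, these moments can be estimated stably enough to rebuild the logistic weights, even when the factors are unknown. The resulting estimator of the ATT is equivalent to an oracle when $T\ge(1+\varepsilon)\log_2\log N$ (Theorem~\ref{thm:main}). It is also doubly robust, an extension that \citet{FMM} leave open. Third, the threshold is sharp, including its constant, for every factor path that we allow (Theorem~\ref{thm:lower}).

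Several ingredients are borrowed. Replacing a weight by a conditionally unbiased estimate of it is the idea of \citet{MLS}. Products of distinct observations as unbiased estimates of powers go back to \citet{Halmos}. Our oracle is entropy balancing \citep{Hain}, whose double robustness is due to \citet{ZP}. Fitting only the off-diagonal covariances follows \citet{HJ} and \citet{ZCW}. The principle that a polynomial cannot vanish to high order on a well-spread set underlies the Schwarz lemma of \citet{BL}. The lower bound adapts the switching configurations of discrete tomography \citep{Lorentz}.

Section~\ref{sec:cost} explains the problem and the idea. Section~\ref{sec:method} contains the assumptions, the identification result and the estimator. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:concl} discusses limitations. The proofs are in the Appendix.

\section{The cost of estimated loadings}\label{sec:cost}

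Theorem~3.1 of \citet{FMM} states that the plug-in estimator is root-$N$ consistent whenever $N,T\to\infty$ with $\sqrt T/N\to0$. A further condition is needed. Take one factor with $\sum_tF_t^2=T$ and independent standard normal errors. Let the treatment $Z$ be a fair coin, let $\lambda\mid Z\sim\mathcal N(Z-\frac12,1)$, and let both potential outcomes equal $\lambda$ plus an independent standard normal. The log-odds of treatment are $\lambda$ and the ATT is zero.

With the factor known, the estimated loading is $\hat\lambda=\lambda+\mathcal N(0,1/T)$. The log-odds given $\hat\lambda$ are $T\hat\lambda/(T+1)$, so the fitted logit balances the distribution of $\hat\lambda$. However,
\[
\E[Y\mid\hat\lambda,Z]=\frac{T\hat\lambda+Z-1/2}{T+1},
\]
and the weighting estimator therefore equals $1/(T+1)+O_p(N^{-1/2})$. Estimating the factor by principal components changes it by $O_p(N^{-1/2})$. Valid plug-in inference thus requires $\sqrt N/T\to0$. \citet{WX} find a bias of the same order for a related estimator. In the Paris Agreement application $\sqrt N/T\approx0.2$, so the concern is mainly for wider panels.

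Symmetry offers a way out. Suppose that $X_t=\lambda\pm\sigma_t$ for $t=1,2$, with independent fair signs. Then
\[
\E\bigl[(3X_1^2X_2-X_1^3)/2\mid\lambda,\sigma_1,\sigma_2\bigr]=\lambda^3,
\]
so two periods yield three moments. More generally, fix weights $s_1,\dots,s_T$. The $2^T$ combinations $\sum_t\pm s_tX_t$ have the same noise distribution and different exposures $\sum_t\pm s_tF_t$. Their $k$th moment is a polynomial of degree $k$ in the exposure, and its leading term contains the $k$th moments of the loadings.

With one factor, interpolation recovers this term for all $k<2^T$. With $r$ factors, the polynomial has $\binom{k+r}{r}$ coefficients, and interpolation stops at $k$ of order $2^{T/r}$. One would then expect $r$ factors to need $r$ times as many periods. We show that they do not.

\section{The methodology}\label{sec:method}

\subsection{Setup and assumptions}

For each unit $i=1,\dots,N$ we observe pre-treatment outcomes $X_i=(X_{i1},\dots,X_{iT})'$, a treatment $Z_i\in\{0,1\}$ and a post-treatment outcome $Y_i$. The estimand is
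\[
\tau^{ATT}=\tau_1-\tau_0,\qquad \tau_z=\E[Y_i(z)\mid Z_i=1].
\]
We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_\op$ for the operator norm, and $\|V\|_p=(\E\|V\|^p)^{1/p}$.

\begin{assumption}\label{a1}
Sampling and stable treatment values.
\end{assumption}

The vectors $(\lambda_i,Z_i,Y_i(0),Y_i(1))$ are i.i.d., and $Y_i=Y_i(Z_i)$. The loadings $\lambda_i\in\R^r$ are unobserved and $r$ is fixed.

\begin{assumption}\label{a2}
Factor model with symmetric errors.
\end{assumption}

For nonrandom $F_t\in\R^r$,
\[
X_{it}=\lambda_i'F_t+\xi_{it},\qquad \xi_{it}=\sigma_{it}\,\omega_{it}.
\]
Let $\cU$ be the $\sigma$-field generated by all the $\sigma_{it}$ and all the variables in Assumption~\ref{a1}. The $\omega_{it}$ are independent fair signs, independent of $\cU$. We write $F$ for the $T\times r$ matrix with rows $F_t'$.

No independence or stationarity is required of the magnitudes $\sigma_{it}$. Conditionally independent Gaussian errors with unit-specific and common stochastic volatility are a special case.

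\begin{assumption}\label{a3}
Continuously distributed factors.
\end{assumption}

The sequence $F_1,F_2,\dots$ is fixed and $\sup_tt^{-1}\sum_{j\le t}\|F_j\|^4<\infty$. Its empirical distribution converges weakly to a law $\nu$ under which $x\ne0$ almost surely and $x/\|x\|$ has a density on the unit sphere. Without loss of generality, $\int xx'\,d\nu=I_r$.

By the ergodic theorem, this holds for almost every path of a stationary ergodic process with a marginal density and four moments, such as a Gaussian autoregression. It continues to hold when a constant factor is added, so unit fixed effects are covered.

\begin{assumption}\label{a4}
Moments.
\end{assumption}

There is a constant $C_0$ such that, for all $p\ge1$, all $i,t$ and $z=0,1$,
\begin{gather*}
\|\lambda_i\|_p\le C_0\sqrt p,\qquad \|\sigma_{it}\|_p\le C_0(1+\|F_t\|)\sqrt p,\qquad \|Y_i(z)\|_4\le C_0,\\
\Pr(Z_i=z)\ge1/C_0,\qquad \operatorname{Var}(\lambda_i\mid Z_i=0)\succeq I_r/C_0 .
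\end{gather*}

\begin{assumption}\label{a5}
Latent ignorability and one correct specification.
\end{assumption}

We have $Y_i(0)\perp Z_i\mid\lambda_i$. There are $\alpha$ and $\beta$, with $\|\beta\|\le C_0$, such that $w_i=\exp(\alpha+\beta'\lambda_i)$ satisfies
\begin{equation}\label{eq:balance}
\E\bigl[\{Z_i-(1-Z_i)w_i\}(1,\lambda_i')\bigr]=0 .
\end{equation}
At least one of the following holds:
\begin{itemize}
\item[(a)] $\Pr(Z_i=1\mid\lambda_i)=w_i/(1+w_i)$;
\item[(b)] $\E[Y_i(0)\mid\lambda_i]$ is affine in $\lambda_i$.
\end{itemize}

Condition (a) is the specification of \citet{FMM}, with an intercept. It implies \eqref{eq:balance} and leaves the outcome model free. Condition (b) holds if the factor model extends to the post-treatment period. In either case, iterated expectations give
\begin{equation}\label{eq:tau0}
\tau_0=\E[(1-Z_i)w_iY_i]/\pi,\qquad \pi=\Pr(Z_i=1).
\end{equation}

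\subsection{Identification}

In this subsection $F$ is known. Consider all models that satisfy Assumptions~\ref{a1} and \ref{a2} and in which the loadings and errors have finite moments of every order. We say that the moments of order $k$ are \emph{identified} if, for every bounded measurable $v$, any two such models with the same law of the data have the same value of $\E[v(Z_i,Y_i)\lambda_i^{\otimes k}]$. Let $m(F)$ be the smallest order that is not identified.

\begin{theorem}\label{thm:id}
\begin{itemize}
\item[(i)] For every $F$, $m(F)\le2^T$. Equality holds if $r=1$ and no $F_t$ is zero.
\item[(ii)] Let $r\ge2$ and $g_t=\lfloor t^{1/(r-1)}\rfloor$. For every $T$ and Lebesgue-almost every $F$,
\[
m(F)\ge2^T\prod_{t=1}^T\frac{g_t}{g_t+1}.
\]
\item[(iii)] Under Assumption~\ref{a3}, $m(F)=2^{T-o(T)}$ for every $r$.
\item[(iv)] Among models with $\|\lambda_i\|\le1$, the supremum of the Wasserstein-1 distance between two observationally equivalent laws of $\lambda_i$ lies between $2^{1-T}$ and $c/m(F)$, where $c$ depends only on $r$.
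\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:id}. For two factors, part (ii) reads $m(F)\ge2^T/(T+1)$.

\begin{remark}[Why the number of factors drops out]
The symmetry of the error in period $j$ doubles the identified order, but only in the direction $F_j$. Any period can be treated as the last one added, so the doubling is available in all the directions $F_1,\dots,F_T$ at once. If we settle for slightly less than a doubling, we also obtain many derivatives in each of these directions. When the directions are spread out, these derivatives determine the whole moment tensor.
\end{remark}

\subsection{Estimation strategy}

The factors are now unknown. Fix $\varepsilon\in(0,1/2]$ and set
\[
J=\min\bigl\{\lceil\log N\rceil,\ \lfloor2^{(1-\varepsilon)T}\rfloor\bigr\},\qquad K=\lfloor T^{1/4}\rfloor .
\]
The procedure has three steps. Any quantity that is not well defined is set to zero; this happens with probability tending to zero.

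In the first step we estimate the factors. Let $S_X=N^{-1}\sum_iX_iX_i'$, and let $\off(\cdot)$ set the diagonal of a matrix to zero. We solve
\begin{equation}\label{eq:step1}
\min_{A,W}\ \|\off(S_X-AWA')\|\quad\text{subject to}\quad A'A=TI_r,\quad\max_t\|A_t\|^2\le T/9,
\end{equation}
over $T\times r$ matrices $A$ with rows $A_t'$ and symmetric $r\times r$ matrices $W$. Let $\hat F$ be a minimizing $A$, and put $\hat U=\hat F/\sqrt T$ and $\hat\lambda_i=\hat F'X_i/T$.

In the second step we estimate each power $\lambda_i^{\otimes k}$, $1\le k\le J$, by a linear function $\hat\lambda_i^{[k]}=L_kX_i^{\otimes k}$. We set $\hat\lambda_i^{[0]}=1$. For $k\le K$, let $D_k$ set to zero all tensor entries with a repeated index, and let
\begin{equation}\label{eq:low}
L_k=T^{-k/2}G_k^{-1}(\hat U')^{\otimes k}D_k,\qquad G_k=(\hat U')^{\otimes k}D_k\hat U^{\otimes k}.
\end{equation}
In particular $\hat\lambda_i^{[1]}=\hat\lambda_i$.

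For $K<k\le J$ we use only the first $t=\min\{T,\lceil2\log_2k\rceil\}$ periods. A \emph{form} is a homogeneous polynomial, and we identify a symmetric tensor $M$ with the form $s\mapsto\langle M,s^{\otimes k}\rangle$. Consider the linear space of forms
\begin{equation}\label{eq:high}
s\longmapsto\Phi\Bigl(\sum_{j\le t}s_j\hat F_j,\ s\Bigr),\qquad s\in\R^t,
\end{equation}
where $\Phi(u,s)$ ranges over the forms of degree $k$ on $\R^r\times\R^t$ that are even in every $s_j$. We project $(X_{i1},\dots,X_{it})^{\otimes k}$ orthogonally onto this space, choose a $\Phi$ that represents the projection, and let $\hat\lambda_i^{[k]}$ be the tensor of $u\mapsto\Phi(u,0)$. The form $\Phi$ need not be unique, but Lemma~\ref{lem:key} shows that $\Phi(u,0)$ is.

In the third step we form the corrected weights
\[
\hat w_i(b)=\sum_{k=0}^J\frac{\langle\hat\lambda_i^{[k]},b^{\otimes k}\rangle}{k!},
\]
which take the place of $\exp(b'\lambda_i)$. Let $\hat\mu$ be the mean of $\hat\lambda_i$ among the treated, and let $\hat\beta$ minimize
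\[
\hat Q(b)=e^{-b'\hat\mu}\,\frac1N\sum_{i=1}^N(1-Z_i)\hat w_i(b)
\]
over $\|b\|\le C_0+1$. The estimator is
\begin{equation}\label{eq:est}
\hat\tau^{ATT}=\hat\tau_1-\hat\tau_0=\frac{\sum_iZ_iY_i}{\sum_iZ_i}-\frac{\sum_i(1-Z_i)\hat w_i(\hat\beta)Y_i}{\sum_i(1-Z_i)\hat w_i(\hat\beta)} .
\end{equation}

The \emph{oracle} performs the third step with $\lambda_i$ and $\exp(b'\lambda_i)$ in place of $\hat\lambda_i$ and $\hat w_i(b)$. Its influence function is
\[
I_i=\pi^{-1}\Bigl[\{Z_i-(1-Z_i)w_i\}\{Y_i-\tau_0-\gamma'(\lambda_i-\mu)\}-Z_i\tau^{ATT}\Bigr],
\]
where $\mu=\E[\lambda_i\mid Z_i=1]$ and
\[
\Omega=\E[(1-Z_i)w_i(\lambda_i-\mu)(\lambda_i-\mu)'],\qquad\gamma=\Omega^{-1}\E[(1-Z_i)w_i(\lambda_i-\mu)Y_i].
\]

The standard error needs no correction. Let $\hat I_i$ be $I_i$ evaluated at $\hat\lambda_i$, $\hat\mu$, $\hat\tau_0$, $\hat\tau_1$, the treated share, and the weights $\exp(\hat\alpha+\hat\beta'\hat\lambda_i)$. Here $\hat\alpha$ makes the control weights sum to $\sum_iZ_i$, and $\gamma$ is estimated by the weighted regression of $Y_i$ on $(1,\hat\lambda_i)$ among the controls. Put $\hat{\mathbb V}=N^{-1}\sum_i\hat I_i^2$.

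\begin{theorem}\label{thm:main}
Let $N,T\to\infty$ at any relative rate, along any sequence of laws that satisfy Assumptions~\ref{a1}--\ref{a5} with the same $C_0$ and the same factor sequence. Then
\begin{equation}\label{eq:main}
\hat\tau^{ATT}-\tau^{ATT}=\frac1N\sum_{i=1}^NI_i+o_p(N^{-1/2})+O_p\bigl(\exp\{-2^{(1-\varepsilon)T}\}\bigr),
\end{equation}
and $\hat{\mathbb V}=\E[I_i^2]+o_p(1)$. If
\[
(1-\varepsilon)\,T\ge\log_2\log N,
\]
then $\hat\tau^{ATT}$ differs from the oracle by $o_p(N^{-1/2})$. If in addition $\E[I_i^2]$ is bounded away from zero, then
\[
\sqrt{N/\hat{\mathbb V}}\,\bigl(\hat\tau^{ATT}-\tau^{ATT}\bigr)\xrightarrow{d}\mathcal N(0,1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}[Double robustness and efficiency]
The same confidence interval is valid under either (a) or (b) of Assumption~\ref{a5}. When both hold, $I_i$ is the efficient influence function of \citet{Hahn} for the ATT with observed loadings.
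\end{remark}

\begin{remark}[Skewed errors]
Suppose that units are independent and that, given the variables in Assumption~\ref{a1} and a unit-specific law, the errors are i.i.d.\ over time from that law. The law may be skewed. The differences $X_{i,2t}-X_{i,2t-1}$ then satisfy Assumption~\ref{a2}. If the differenced panel also satisfies Assumptions~\ref{a3}--\ref{a5}, Theorem~\ref{thm:main} applies with $\lfloor T/2\rfloor$ in place of $T$. We do not claim that this is optimal for that model.
\end{remark}

\section{The shortest usable pre-treatment history}\label{sec:lower}

The last term of \eqref{eq:main} reflects a lack of identification, which no estimator can overcome.

\begin{theorem}\label{thm:lower}
Let $C_0$ exceed a constant that depends only on $r$. For every $T\ge2$ and every $F$, there are two laws satisfying Assumptions~\ref{a1}, \ref{a2}, \ref{a4} and \ref{a5}(a) with the following properties. They have the same propensity score, they give the same distribution to the data for every $N$, and their ATTs are $\Delta$ and $-\Delta$ with $\Delta\ge\exp(-T2^T)$. Hence every estimator $\tilde\tau$ satisfies
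\[
\Pr\bigl(|\tilde\tau-\tau^{ATT}|\ge\exp(-T2^T)\bigr)\ge1/2
\]
under one of the two laws, even if it uses the true factors and the true $(\alpha,\beta)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. If $T\le(1-\varepsilon)\log_2\log N$, then $T2^T=o(\log N)$ and the error is at least $N^{-o(1)}$. Since $\varepsilon$ is arbitrary in Theorem~\ref{thm:main}, the threshold for oracle inference is
\[
T=(1+o(1))\log_2\log N .
\]
It is the same for every $r$ and every factor sequence satisfying Assumption~\ref{a3}.

\section{Conclusion}\label{sec:concl}

Weighting on latent loadings does not require precise estimates of individual loadings. It requires their moments, and under symmetric errors each pre-treatment period nearly doubles the order that is available. Because the logistic odds have a rapidly converging power series, $\log_2\log N$ periods are enough to match the oracle, and no smaller multiple is.

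The result has limitations. The independence of the signs excludes correlation in the error levels, although dependence in volatility is unrestricted. The tails are assumed to be light. The constants in Lemma~\ref{lem:key} depend on $r$ and $\varepsilon$ and may be large, so the threshold is an asymptotic statement. We have not studied finite-sample performance or algorithms for \eqref{eq:step1}. The size of the $o(T)$ term in Theorem~\ref{thm:id} for $r\ge2$ remains open.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:id}}\label{app:id}

For a polynomial $p$, let $|p|$ be the largest absolute value of its coefficients. For a multi-index $\kappa$, let $p_\kappa(x)=\partial^\kappa p(x)/\kappa!$, which we call a Taylor coefficient of order $|\kappa|$ at $x$.

For a set $S$ of periods, let $\cE(S)$ be the space of polynomials $\Phi(u,s)$ in $u\in\R^r$ and $s=(s_j)_{j\in S}$ that are even in every $s_j$. Put
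\[
\cR\Phi(s)=\Phi\Bigl(\sum_{j\in S}s_jF_j,\ s\Bigr).
\]
For $a,B\ge1$, we say that $S$ has \emph{property $(a,B)$} if, for every $\Phi\in\cE(S)$, all coefficients of $\Phi(u,0)$ of degree less than $a$ are at most $B|\cR\Phi|$ in absolute value.

Three facts are immediate. It suffices to check the property on forms, because $\cR$ maps forms to forms of the same degree. Every set, including the empty set, has property $(1,1)$. The property passes from a set to any superset, by setting the additional variables to zero.

The proof uses four lemmas.

\begin{lemma}\label{lem:double}
Let $j\in S$ and suppose that $S\setminus\{j\}$ has property $(a,B)$. Let $\Phi\in\cE(S)$ be a form of degree $d\ge1$, and let $P(u)=\Phi(u,0)$. Then, with $c$ depending only on $r$,
\[
|P_\kappa(F_j)|\le\{c(1+\|F_j\|)\}^d\,B\,|\cR\Phi|\qquad\text{whenever }|\kappa|<2a-d .
\]
\end{lemma}

\begin{proof}
We may replace $a$ by $\lceil a\rceil$ and assume $|\kappa|\le d$. Let $\phi(u)$ be the value of $\Phi$ when $s_j=1$ and the other coordinates of $s$ are zero. Then $\phi$ equals $P$ plus terms of degree less than $d$.

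For $z=\pm1$ define
\[
\Psi_z(u,s_{-j})=\Phi(u+zF_j,s)\big|_{s_j=z}\in\cE(S\setminus\{j\}).
\]
The polynomial $\cR\Psi_z$ is $\cR\Phi$ evaluated at $s_j=z$. Since $\cR\Phi$ is a form, this substitution merges no monomials, and $|\cR\Psi_z|=|\cR\Phi|$. By evenness in $s_j$, $\Psi_z(u,0)=\phi(u+zF_j)$ for both signs. Hence all Taylor coefficients of $\phi$ of order less than $a$, at both $F_j$ and $-F_j$, are bounded by $B|\cR\Phi|$.

Now consider the univariate polynomial $\psi(z)=\phi_\kappa(zF_j)$. Its degree is at most $n=d-|\kappa|$, and its coefficient of $z^n$ is $P_\kappa(F_j)$. Its Taylor coefficient of order $l$ at $\pm1$ is
\[
\sum_{|\iota|=l}\binom{\kappa+\iota}{\kappa}F_j^{\iota}\,\phi_{\kappa+\iota}(\pm F_j).
\]
This vanishes if $|\kappa|+l>d$. For $l<a-|\kappa|$ it is therefore bounded by $\{c(1+\|F_j\|)\}^dB|\cR\Phi|$.

The condition $|\kappa|<2a-d$ says that $n+1\le2(a-|\kappa|)$. So the coefficient of $z^n$ is a divided difference of $\psi$ at $n+1$ nodes equal to $1$ or $-1$, each repeated at most $a-|\kappa|$ times. A divided difference involving both nodes is half the difference of two divided differences with one node fewer. A divided difference involving only one of the two nodes is one of the Taylor coefficients just bounded. The same bound follows by induction on the number of nodes.
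\end{proof}

For $r\ge2$ and $x_1\ne0$, write $y(x)=(x_2,\dots,x_r)/x_1$. Given $\Gamma\ge1$, call period $j$ \emph{regular} if $|F_{j1}|\ge1/\Gamma$ and $\|F_j\|\le\Gamma$.

\begin{lemma}\label{lem:patch}
Let Assumption~\ref{a3} hold with $r\ge2$. Fix $\theta\in(0,1)$ and an integer $n\ge2$. There are $\Gamma$, $h>0$ and $t_0$ with the following property. If $t\ge t_0$ and $S\subset\{1,\dots,t\}$ has at least $\theta t$ elements, then there is a cube $\mathcal Q\subset[-\Gamma^2,\Gamma^2]^{r-1}$ of side at least $h$, each of whose $n^{r-1}$ equal closed subcubes contains $y(F_j)$ for some regular $j\in S$.
\end{lemma}

\begin{proof}
Choose $\Gamma$ so that the open set $\{|x_1|>1/\Gamma,\ \|x\|<\Gamma\}$ has $\nu$-mass greater than $1-\theta/4$. For large $t$, fewer than $\theta t/4$ of the first $t$ periods are not regular.

Subdivide $[-\Gamma^2,\Gamma^2]^{r-1}$ repeatedly into $n^{r-1}$ equal closed cubes. The law of $y(x)$ under $\nu$ is absolutely continuous. So there is an integer $l$ such that every subset of relative volume at most $(1-n^{1-r})^l$ has mass less than $\theta/4$. There are finitely many unions of level-$l$ cubes. By the portmanteau theorem, for large $t$, each such union of relative volume at most $(1-n^{1-r})^l$ contains $y(F_j)$ for fewer than $\theta t/4$ regular periods $j\le t$.

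Suppose that every cube of level less than $l$ had a subcube containing no $y(F_j)$ with $j\in S$ regular. Discarding one such subcube from each remaining cube at each level, we would cover these points by one of the unions above. Then $|S|<\theta t/2$, a contradiction. The lemma follows with $h=2\Gamma^2n^{-l}$.
\end{proof}

\begin{lemma}\label{lem:key}
Let Assumption~\ref{a3} hold and fix $\varepsilon\in(0,1)$. There are $A$, $\eta_0>0$ and $t_0$ with the following property. Let $t\ge t_0$ and $1\le k\le2^{(1-\varepsilon)t}$, and suppose that $\|\tilde F_j-F_j\|\le\eta_0(1+\|F_j\|)$ for all $j\le t$. Then $\{1,\dots,t\}$ has property $(k+1,A^k)$ when $\cR$ is defined with $\tilde F$ in place of $F$.
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1/2)$ so that $q=2/(1+\theta)$ satisfies $q^{1-\theta}>2^{1-\varepsilon}$. We claim that there is $A_0\ge1$ such that, for large $t$ and every $S\subset\{1,\dots,t\}$ with $|S|\ge\theta t$,
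\begin{equation}\label{eq:claim}
\text{if every }S\setminus\{j\},\ j\in S,\text{ has property }(a,B),\text{ then }S\text{ has property }(qa,A_0^{qa}B).
\end{equation}
To prove this, let $\Phi\in\cE(S)$ be a form of degree $d<qa$ and let $P=\Phi(\cdot,0)$. We must show that $|P|\le A_0^dB|\cR\Phi|$. This is trivial for $d=0$, so let $d\ge1$. Note that $2a-d>\theta d$. Below, $C$ does not depend on $t,S,a,B,d$ or $\tilde F$.

Suppose first that $r=1$. For suitable $\Gamma$ and large $t$, the set $S$ contains a regular period $j$. For small $\eta_0$ we have $1/(2\Gamma)\le|\tilde F_j|\le2\Gamma$. Since $|P(\tilde F_j)|=|P|\,|\tilde F_j|^d$, Lemma~\ref{lem:double} with $\kappa=0$ gives the bound.

Now let $r\ge2$. There is a constant $c_r$ such that, for any polynomial $p$ of degree at most $d$ on $\R^{r-1}$,
\begin{equation}\label{eq:cheb}
\sum_\kappa|p_\kappa(z)|\le c_r^d\|p\|_\infty\quad\text{for }z\in[-2,2]^{r-1},\qquad\text{where }\|p\|_\infty=\sup_{[-1,1]^{r-1}}|p(\cdot)| .
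\end{equation}
This follows by expanding $p$ in products of Chebyshev polynomials, where each coefficient is at most $2^{r-1}\|p\|_\infty$. Choose $n\ge4$ with $c_r(4/n)^\theta\le1/2$, and take $\Gamma$, $h$ and $\mathcal Q$ from Lemma~\ref{lem:patch}. Then choose $\eta_0$ so small that every regular $j$ satisfies
\[
|\tilde F_{j1}|\ge1/(2\Gamma),\qquad\|\tilde F_j\|\le2\Gamma,\qquad\|y(\tilde F_j)-y(F_j)\|\le h/n .
\]

Translate and rescale $\mathcal Q$ to $[-1,1]^{r-1}$. Let $p$ be the polynomial $y\mapsto P(1,y)$ in the new coordinates. Let $z_j$ be the image of $y(\tilde F_j)$, for the regular $j\in S$ with $y(F_j)\in\mathcal Q$. These points lie in $[-2,2]^{r-1}$, and every point of $[-1,1]^{r-1}$ is within $4/n$ of one of them in each coordinate.

By homogeneity, $P_\kappa(1,y(\tilde F_j))=\tilde F_{j1}^{|\kappa|-d}P_\kappa(\tilde F_j)$. Lemma~\ref{lem:double} therefore gives
\[
|p_\kappa(z_j)|\le C^dB|\cR\Phi|\qquad\text{for }|\kappa|\le\theta d .
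\]
Evaluate $p$ at any point of the cube by its Taylor expansion around the nearest $z_j$. Use the last display for the orders up to $\theta d$, and \eqref{eq:cheb} for the higher orders. This gives
\[
\|p\|_\infty\le C^dB|\cR\Phi|+(4/n)^{\theta d}c_r^d\|p\|_\infty\le C^dB|\cR\Phi|+\tfrac12\|p\|_\infty .
\]
The side of $\mathcal Q$ is at least $h$ and its centre is bounded, so \eqref{eq:cheb} also gives $|P|\le C^d\|p\|_\infty$. This proves \eqref{eq:claim}.

Start from property $(1,1)$ and apply \eqref{eq:claim} repeatedly. Every subset of $\{1,\dots,t\}$ with $\lceil\theta t\rceil+l$ elements has property $(q^l,A_0^{q+\dots+q^l})$. Let $l$ be the smallest integer with $q^l>k$. By the choice of $\theta$, $\lceil\theta t\rceil+l\le t$ for large $t$. Since $4/3<q<2$, we have $q+\dots+q^l\le4q^l\le8k$. The lemma follows with $A=A_0^8$.
\end{proof}

\begin{lemma}\label{lem:parity}
Let $f\in\R^T$ and $\delta>0$. Let $\vartheta_g$ be independent fair signs indexed by $g\in\{-1,1\}^T$, and define
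\[
\ell=\delta\sum_g\vartheta_g,\qquad\xi_t=-\delta f_t\sum_gg_t\vartheta_g,\qquad\chi=\prod_g\vartheta_g .
\]
Then the law of $(\ell,\chi,\xi)$ is invariant under sign changes of the coordinates of $\xi$. Moreover, $\chi$ is a fair sign independent of $f\ell+\xi$.
\end{lemma}

\begin{proof}
Relabel the $\vartheta_g$ by reversing coordinate $t$ of $g$. This preserves their law, leaves $\ell$, $\chi$ and $\xi_j$ unchanged for $j\ne t$, and reverses $\xi_t$. Next,
\[
f_t\ell+\xi_t=\delta f_t\sum_g(1-g_t)\vartheta_g
\]
does not involve $\vartheta_{(1,\dots,1)}$ for any $t$. Given all the other $\vartheta_g$, the product $\chi$ is a fair sign.
\end{proof}

By the invariance, multiplying each $\xi_t$ by a fresh fair sign does not change the law of $(\ell,\chi,\xi)$. These errors can therefore be represented as in Assumption~\ref{a2}. The same is true after reweighting the law by any function of $(\ell,\chi)$.

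\begin{proof}[Proof of Theorem~\ref{thm:id}]
Take two models with the same law of the data, with expectations $\E$ and $\tilde\E$. The form
\[
\Phi(u,s)=\E[v(Z_i,Y_i)(u'\lambda_i+s'\xi_i)^k]-\tilde\E[v(Z_i,Y_i)(u'\lambda_i+s'\xi_i)^k]
\]
is even in every $s_j$. It satisfies $\cR\Phi=0$, because $(F's)'\lambda_i+s'\xi_i=s'X_i$. If $\{1,\dots,T\}$ has property $(a,B)$ for some finite $B$, then $\Phi(u,0)=0$ for $k<a$. Hence $m(F)\ge a$.

(i) If $r=1$ and $F_j\ne0$, Lemma~\ref{lem:double} with $\kappa=0$ shows that adding period $j$ doubles $a$. This gives $m(F)\ge2^T$ when no $F_t$ is zero.

For the upper bound, let $r$ be arbitrary and $n=2^T$. Apply Lemma~\ref{lem:parity} with $f$ the first column of $F$ and $\lambda_i=(\ell,0,\dots,0)'$. Take independent units, with $Y_i(0)=Y_i(1)=0$ and $Z_i$ an independent coin. The two models obtained by conditioning on $\chi=1$ and on $\chi=-1$ give the same law to the data. Their moments of order $n$ differ, because $\E[\chi\ell^n]=n!\,\delta^n\ne0$.

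(ii) We use the multiplicity version of the Schwartz--Zippel lemma \citep{DKSS}. It states that the multiplicities of a nonzero polynomial of degree $d$ in $r-1$ variables, summed over a product grid of $g^{r-1}$ points, are at most $dg^{r-2}$.

Consequently, if $d<gl$, a form of degree $d$ on $\R^r$ is determined by its Taylor coefficients of order less than $l$ at the points $(1,y)$, with $y$ in the grid. Injectivity of this linear map means that some minor is nonzero, and the minor is a polynomial in the $g^{r-1}$ points of $\R^r$. So injectivity holds for almost every configuration. For almost every $F$, it holds for all such $(d,g,l)$ and all sets of $g^{r-1}$ periods simultaneously.

Suppose that all sets of $t-1$ periods have property $(a,B)$. If $d<2ag_t/(g_t+1)$, then $d<g_t\lceil2a-d\rceil$. By Lemma~\ref{lem:double} and injectivity, all sets of $t$ periods have property $(2ag_t/(g_t+1),B')$ for some finite $B'$. Induction from the empty set proves (ii).

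(iii) This follows from (i) and Lemma~\ref{lem:key}.

(iv) Every 1-Lipschitz function on the unit ball of $\R^r$ is uniformly within $c/(k+1)$ of a polynomial of degree $k$, with $c$ depending only on $r$ \citep{NS}. Taking $k=m(F)-1$ gives the upper bound. For the lower bound, use the two models of (i) with $\delta=2^{-T}$. Then $|\ell|\le1$, and the supports of $\ell$ given $\chi=1$ and given $\chi=-1$ are at distance $2\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Assumption~\ref{a3} implies $F'F/T\to I_r$. We replace $F$ by $F(F'F/T)^{-1/2}$ and transform $\lambda_i$ and $\beta$ accordingly. This moves each $F_j$ by $o(1)\|F_j\|$ and multiplies $C_0$ by at most $1+o(1)$. It does not change $I_i$, and it does not change the oracle when its minimizer is interior. Thus we may assume that $U=F/\sqrt T$ has orthonormal columns.

The estimator is invariant under orthogonal transformations of the columns of $\hat F$. We choose the version for which $H=\hat U'U$ is symmetric and positive semidefinite. Put
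\[
\delta_N=\|\hat U-U\|,\qquad\eta_N^2=\sum_t\|\hat U_t\|^4,\qquad\zeta_{it}=1+\|\lambda_i\|+\Bigl(\frac1t\sum_{j\le t}\sigma_{ij}^2\Bigr)^{1/2},\qquad e_i=\frac{F'\xi_i}{T}.
\]
The $\zeta_{it}$ are $\cU$-measurable. Assumptions~\ref{a2}--\ref{a4} and Minkowski's inequality give
\begin{equation}\label{eq:zeta}
\|\zeta_{it}\|_p\le C\sqrt p,\qquad\|e_i\|\le\zeta_{iT},\qquad\E\|e_i\|^2\le C/T .
\end{equation}
Here and below, $C$ does not depend on $N,T,i,t,k$ or $p$. We repeatedly use the inequality $\|x^{\otimes k}-y^{\otimes k}\|\le k\|x-y\|\max(\|x\|,\|y\|)^{k-1}$.

\begin{lemma}\label{lem:first}
We have $\delta_N=O_p(N^{-1/2})$, $\|I_r-H\|\le\delta_N^2$ and $\eta_N=O_p(T^{-1/2}+N^{-1})$.
\end{lemma}

\begin{proof}
Let $\Sigma=\E[\lambda_i\lambda_i']$, which is bounded below by Assumption~\ref{a4}, and let $M=F\Sigma F'$. Given $\cU$, the $X_i$ are independent and $\off(X_iX_i')$ has mean $\off(F\lambda_i\lambda_i'F')$. The loadings are i.i.d.\ and $\|X_i\|^2\le T\zeta_{iT}^2$. Hence $\|\off(S_X-M)\|=O_p(T/\sqrt N)$.

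The matrix $F$ is feasible in \eqref{eq:step1} for large $T$, because $\max_t\|F_t\|^2\le C\sqrt T$. Let $\hat M$ be the fitted matrix $AWA'$ and let $E=\hat M-M$. Then $\|\off E\|=O_p(T/\sqrt N)$.

Let $\Pi=UU'$ and $\hat\Pi=\hat U\hat U'$. Since $(I-\Pi)E(I-\hat\Pi)=0$, we have $E=\Pi E+(I-\Pi)E\hat\Pi$. All rows of $\Pi$ and $\hat\Pi$ have norm at most $1/3$. By the Cauchy--Schwarz inequality, the diagonal of each of the two terms has norm at most $\|E\|/3$. So $\|E\|\le3\|\off E\|$. It follows that
\[
T\lambda_{\min}(\Sigma)\,\|(I-\hat\Pi)U\|\le\|(I-\hat\Pi)M\|\le\|E\|=O_p(T/\sqrt N).
\]
Now $\delta_N^2=2\operatorname{tr}(I_r-H)\le2\operatorname{tr}(I_r-H^2)=2\|(I-\hat\Pi)U\|^2$, which gives the first claim. The other two follow from $I_r-H=(\hat U-U)'(\hat U-U)/2$ and $\eta_N^2\le8\sum_t\|U_t\|^4+8\delta_N^4$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $V_i$ be one of $Z_i$, $1-Z_i$ and $(1-Z_i)Y_i$, and let $\Delta_k=N^{-1}\sum_iV_i(\hat\lambda_i^{[k]}-\lambda_i^{\otimes k})$. For every fixed $\rho>0$,
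\[
\sum_{k=1}^J\frac{\rho^k}{k!}\|\Delta_k\|=o_p(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $t$ be the number of periods used at degree $k$, so that $t=T$ for $k\le K$. At degree $k$ we truncate $X_i$, $\xi_i$, $F$ and $\hat F$ to their first $t$ rows. For a nonrandom $t\times r$ matrix $A$, let
\[
M_{ik}(A)=\E[(A\lambda_i+\xi_i)^{\otimes k}\mid\cU].
\]
We write $M_{ik}(\hat F)$ for this function evaluated at $\hat F$. We verify below that, with probability tending to one,
\begin{equation}\label{eq:exact}
L_kM_{ik}(\hat F)=\lambda_i^{\otimes k}\qquad\text{for all $i$ and all $k\le J$.}
\end{equation}
On this event $\Delta_k=L_kS_k+L_kW_k$, where
\[
S_k=\frac1N\sum_iV_i\{X_i^{\otimes k}-M_{ik}(F)\},\qquad W_k=\frac1N\sum_iV_i\{M_{ik}(F)-M_{ik}(\hat F)\}.
\]
Given $\cU$, the summands of $S_k$ are independent and centred. Let $a_k=N^{-1}\sum_i|V_i|\zeta_{it}^k$. Since $\|X_i\|\le C\sqrt t\,\zeta_{it}$ and $\|V_i\|_4\le C$, \eqref{eq:zeta} gives
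\begin{equation}\label{eq:mom}
t^{-k/2}\,\E\|S_k\|\le N^{-1/2}(C\sqrt k)^k,\qquad\E a_k\le(C\sqrt k)^k .
\end{equation}

\emph{Degrees $k\le\min(K,J)$.} The projection $I-D_k$ is dominated by the sum, over pairs of positions, of the projections onto index tuples that agree at those two positions. Therefore
\[
0\preceq I-G_k\preceq\binom k2\eta_N^2\,I,\qquad\|(\hat U')^{\otimes k}(I-D_k)\|_\op\le k\eta_N .
\]
By Lemma~\ref{lem:first}, $\min(K,J)\,\eta_N=o_p(1)$. So, with probability tending to one, all these $G_k$ are invertible and
\begin{equation}\label{eq:Lk}
\|T^{k/2}L_k-(\hat U')^{\otimes k}\|_\op\le2k\eta_N .
\end{equation}
The errors are independent and centred given $\cU$, so $D_kM_{ik}(A)=D_k(A\lambda_i)^{\otimes k}$. Together with \eqref{eq:low}, this proves \eqref{eq:exact} for these degrees.

Let $S_k^0=T^{-k/2}(U')^{\otimes k}S_k$. It is the conditionally centred average of $V_i\{(\lambda_i+e_i)^{\otimes k}-\lambda_i^{\otimes k}\}$. By \eqref{eq:zeta} and H\"older's inequality,
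\[
N\,\E\|S_k^0\|^2\le\max_ik^2\,\E\bigl[V_i^2\|e_i\|^{1/2}\zeta_{iT}^{2k}\bigr]\le T^{-1/4}(C\sqrt k)^{2k}.
\]

Next, $\|W_k\|\le k\delta_NT^{k/2}a_k$. For any $x\in\R^T$, the vectors $T^{-1/2}\hat U'(F\lambda_i+x)$ and $T^{-1/2}\hat U'(\hat F\lambda_i+x)$ differ by $(H-I_r)\lambda_i$. Hence $T^{-k/2}\|(\hat U')^{\otimes k}W_k\|\le k\delta_N^2a_k$. Combining these bounds with \eqref{eq:Lk},
\[
\|\Delta_k\|\le\|S_k^0\|+k(2\eta_N+\delta_N)\,T^{-k/2}\|S_k\|+\delta_N(k\delta_N+2k^2\eta_N)\,a_k .
\]
The series $\sum_kk^2(C\rho\sqrt k)^k/k!$ converges. By \eqref{eq:mom}, Markov's inequality and Lemma~\ref{lem:first}, these degrees contribute $o_p(N^{-1/2})$.

\emph{Degrees $K<k\le J$.} If such degrees exist, then $T<k^4\le(1+\log N)^4$. Hence
\[
\max_j\|\hat F_j-F_j\|\le\sqrt T\delta_N=o_p(1).
\]
Moreover $k\le2^{(1-\varepsilon)t}$, and $t\to\infty$ uniformly over these degrees. With probability tending to one, Lemma~\ref{lem:key} therefore applies with $\tilde F=\hat F$ to all of them. In particular, $\Phi(u,0)$ is a well-defined linear function of the form \eqref{eq:high}.

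The tensor $M_{ik}(\hat F)$ belongs to the space \eqref{eq:high}, with $\Phi(u,s)=\E[(u'\lambda_i+s'\xi_i)^k\mid\cU]$. Since $\Phi(u,0)=(u'\lambda_i)^k$, this proves \eqref{eq:exact}.

A form of degree $k$ with coefficients $c_\kappa$ has squared tensor norm $\sum_\kappa c_\kappa^2\,\kappa!/k!$. In $t$ variables, its largest coefficient is thus at most $t^{k/2}$ times its tensor norm. In $r$ variables, its tensor norm is at most $(k+1)^{r/2}$ times its largest coefficient. Lemma~\ref{lem:key} now gives $\|L_k\|_\op\le(C\sqrt t)^k$.

On the same event the truncated $\hat F$ has norm at most $C\sqrt t$, so $\|W_k\|\le k\sqrt T\delta_N(C\sqrt t)^ka_k$. Using $\sqrt T\le k^2$,
\[
\|\Delta_k\|\le(Ct)^k\bigl\{t^{-k/2}\|S_k\|+k^3\delta_Na_k\bigr\}.
\]
Since $t\le C\log k$, \eqref{eq:mom} shows that these degrees contribute
\[
O_p(N^{-1/2})\sum_{k>K}\frac{(C\rho\sqrt k\log k)^k}{k!}.
\]
The series converges and $K\to\infty$, so this is $o_p(N^{-1/2})$.
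\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $R_N$ for any term of order $o_p(N^{-1/2})+O_p(e^{-J})$. For fixed $\rho$,
\[
\sum_{k>J}\frac{\rho^k}{k!}\,\E\bigl[|V_i|\,\|\lambda_i\|^k\bigr]\le\sum_{k>J}(C\rho/\sqrt k)^k=O(e^{-J}).
\]
Combining this with Lemma~\ref{lem:moments} for a sufficiently large $\rho$, we obtain
\begin{equation}\label{eq:unif}
\frac1N\sum_iV_i\{\hat w_i(b)-e^{b'\lambda_i}\}=R_N
\end{equation}
uniformly on the ball $\|b\|\le C_0+1$, together with the first two derivatives in $b$. The case $k=1$, $V_i=Z_i$ shows that $\hat\mu$ is within $o_p(N^{-1/2})$ of the treated mean of the true loadings. So $\hat Q$ and its first two derivatives are uniformly within $R_N$ of the oracle criterion $Q^*$ and its derivatives.

Let $Q(b)=\E[(1-Z_i)e^{b'(\lambda_i-\mu)}]$. Expanding in powers of $b$ and bounding the variance of each coefficient shows that $N^{-1}\sum_iV_ie^{b'\lambda_i}$ and its first two derivatives are uniformly within $O_p(N^{-1/2})$ of their expectations. Hence $Q^*-Q$ and its first two derivatives are uniformly $O_p(N^{-1/2})$.

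By \eqref{eq:balance}, $\nabla Q(\beta)=0$. For a unit vector $x$, put $\Xi=(1-Z_i)\{x'(\lambda_i-\mu)\}^2$. The Cauchy--Schwarz inequality and Assumption~\ref{a4} give, on the ball,
\[
x'\nabla^2Q(b)\,x\ge\frac{(\E\,\Xi)^2}{\E[\Xi\,e^{-b'(\lambda_i-\mu)}]}\ge\frac1C .
\]
With probability tending to one, $\hat Q$ and $Q^*$ are therefore uniformly strongly convex and have interior minimizers $\hat\beta$ and $\beta^*$. These satisfy $\beta^*-\beta=O_p(N^{-1/2})$ and $\hat\beta-\beta^*=R_N$. By \eqref{eq:unif}, $\hat\tau_0$ is within $R_N$ of its oracle counterpart $\tau_0^*$.

Taylor expansions of the oracle equations, using \eqref{eq:balance} and \eqref{eq:tau0}, give
\begin{align*}
\Omega(\beta^*-\beta)&=\frac1N\sum_i\{Z_i-(1-Z_i)w_i\}(\lambda_i-\mu)+o_p(N^{-1/2}),\\
\pi(\tau_0^*-\tau_0)&=\frac1N\sum_i(1-Z_i)w_i(Y_i-\tau_0)+\gamma'\Omega(\beta^*-\beta)+o_p(N^{-1/2}),\\
\pi(\hat\tau_1-\tau_1)&=\frac1N\sum_iZ_i(Y_i-\tau_1)+o_p(N^{-1/2}).
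\end{align*}
Since $e^{-J}\le N^{-1}+\exp\{1-2^{(1-\varepsilon)T}\}$, this proves \eqref{eq:main}. If $(1-\varepsilon)T\ge\log_2\log N$, then $e^{-J}=O(1/N)$, and the estimator is equivalent to the oracle. The $I_i$ are i.i.d., centred and bounded in $L^3$, so Lyapunov's central limit theorem applies.

It remains to treat $\hat{\mathbb V}$. We have $\|\hat\lambda_i\|\le\zeta_{iT}$ and $\|\hat\lambda_i-\lambda_i\|\le\delta_N\zeta_{iT}+\|e_i\|$. The quantities $\hat\alpha$, $\hat\gamma$ and $\hat{\mathbb V}$ are built from averages of smooth functions of the loadings and finitely many parameters. For bounded parameters and loadings of norm at most $\zeta_{iT}$, the gradients of these functions are bounded by $C(1+Y_i^2)e^{C\zeta_{iT}}$. Replacing the true loadings by $\hat\lambda_i$, and the true parameters by consistent estimates, changes each average by at most
\[
o_p(1)+\frac CN\sum_i\|e_i\|(1+Y_i^2)e^{C\zeta_{iT}} .
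\]
By \eqref{eq:zeta} and H\"older's inequality, the last term has expectation $O(T^{-1/4})$. The law of large numbers then shows in turn that $\hat\alpha$, $\hat\gamma$ and $\hat{\mathbb V}$ are consistent.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $n=2^T$. Apply Lemma~\ref{lem:parity} with $\delta=n^{-1/2}$ and $f$ the first column of $F$. Let $\lambda$ have first coordinate $\ell$, and let its other coordinates be independent fair signs. Write $P_0$ for the law of $(\lambda,\xi,\chi)$ and $\E_0$ for its expectation.

Let the units be independent and let $Z$ be a fair coin. Given $Z=0$, draw $(\lambda,\xi,\chi)$ from $P_0$. Given $Z=1$, draw it from the law with density $e^\ell/\E_0e^\ell$ with respect to $P_0$. Set $Y(1)=0$. In the first model set $Y(0)=\chi$, and in the second set $Y(0)=-\chi$.

Assumptions~\ref{a1} and \ref{a2} hold by construction and by Lemma~\ref{lem:parity}. The odds of treatment given $(\lambda,\xi,\chi)$ are $e^\ell/\E_0e^\ell$. This gives latent ignorability and Assumption~\ref{a5}(a), with $\beta=(1,0,\dots,0)'$.

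Under $P_0$, the variable $\ell$ is a sum of independent signs scaled to unit variance, and $\xi_t$ is $f_t$ times such a sum. Khintchine's inequality gives $\|\ell\|_p\le\sqrt p$ and $\|\xi_t\|_p\le|f_t|\sqrt p$. The density $e^\ell/\E_0e^\ell$ has second moment at most $e^2$. By the Cauchy--Schwarz inequality, the same bounds hold among the treated up to an absolute constant. Finally, $\operatorname{Var}(\lambda\mid Z=0)=I_r$. So Assumption~\ref{a4} holds.

The treated units have the same data in the two models. Among the controls, $\chi$ is a fair sign independent of $X$, so $(X,\chi)$ and $(X,-\chi)$ have the same law. The two models therefore give the same distribution to the data. Their ATTs are $-\Delta$ and $\Delta$, where
\[
\Delta=\frac{\E_0[\chi e^\ell]}{\E_0[e^\ell]}=(\tanh\delta)^n\ge(2\sqrt n)^{-n}\ge\exp(-T2^T)\qquad\text{for }T\ge2 .
\]
Every real number is at distance at least $\Delta$ from one of these two values, which gives the probability bound. \qed

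\end{document}
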